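\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Sharp remainder bounds in the terminal perturbation method for
forward-backward stochastic Volterra integral equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We determine the accuracy of the first-order expansion behind the maximum
principle of Wei and Xiao for forward-backward stochastic Volterra integral
equations. The data have Lipschitz gradients, the state coefficients are
Lipschitz, and the gradient of the reward in the backward variables grows with
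power $r-1$, where $1\le r\le2$. A perturbation of size $p$ in a bounded
direction leaves a remainder $O(p^2\sqrt{\log(1/p)})$ if $r=1$, and
$O(p^{3-r})$ if $r>1$. These orders are sharp already for scalar equations
whose free term lies in a compact interval. For every non-affine generator
$g(Z(s,t))$ of this class (not sublinear, if $r>1$) and an explicit reward,
any given better rate fails for a Baire-generic pair of controls. Under an
exact penalty condition on the mean constraint, we deduce sharp rates for the
error in the variational inequality at $L^2$-bounded near-optimal controls.
For $r=2$ this error need not tend to zero, even with smooth data and compact
control sets.

\section{Introduction}

Backward stochastic Volterra integral equations (BSVIEs) extend backward
stochastic differential equations (BSDEs) to models with memory or with
time-inconsistent preferences. Yong \cite{Y06,Y08} developed the theory of
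equations whose generator contains the transposed integrand $Z(s,t)$, now
called Type-II equations. In \cite{Y07} he used them to measure the risk of a
position process $\psi(\cdot)$, which enters as the free term.

Wei and Xiao \cite{WX} made this free term a part of the control. They studied
the forward-backward system (FBSVIE)
\begin{equation}\label{state}
\left\{\begin{aligned}
X(t)&=f(t)+\int_0^tb(t,s,X(s),u(s))ds+\int_0^t\sigma(t,s,X(s),u(s))dB_s,\\
Y(t)&=\psi(t)+\int_t^Tg(t,s,X(s),Y(s),Z(s,t),u(s))ds-\int_t^TZ(t,s)dB_s.
\end{aligned}\right.
\end{equation}
The pair $v=(\psi,u)$ takes values in a convex set. It is chosen, subject to
$EY(t)=\rho(t)$ a.e., to maximize
\begin{equation}\label{cost}
\begin{aligned}
J(v)=E\Big[&\int_0^T\!\!\int_t^Tl_2(t,s,X(s),Y(s),Z(s,t),u(s))dsdt
+\int_0^T\!\!\int_0^tl_1(t,s,X(s),u(s))dsdt\\
&+\int_0^Tq(\psi(t))dt+h(X(T))+\int_0^Tk(Y(t))dt\Big].
\end{aligned}
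\end{equation}
Their tool is the terminal perturbation method of \cite{EPQ,JP,JZ}, which
rests on the expansion
\begin{equation}\label{R}
R(p):=J(v+p\hat v)-J(v)-p\,\delta J(v;\hat v)=o(p),\qquad p\downarrow0 .
\end{equation}
Second-order conditions and error bounds for near-optimal controls call for
more than $o(p)$. We ask how much more is true when the data are smooth and
the direction $\hat v$ is bounded.

First-order conditions for FBSVIEs have also been obtained by Wang and Shi
\cite{WS}, Shi, Wang and Yong \cite{SWY}, and Wang and Zhang \cite{WZ}. The
last paper names the limited integrability of $Z$ as an obstacle to
second-order expansions. Second-order expansions in spike variations are known
for forward Volterra equations \cite{WY} and for backward equations without
$Z(s,t)$ \cite{H}. For Type-II equations, the closest quantitative result that
we know is the moment estimate of Hamaguchi and Taguchi \cite{HT}. Near-optimal
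stochastic controls were studied by Zhou \cite{Z}. For forward-backward
differential systems with a convex control domain, Tang \cite{T} obtained an
error of order $\varepsilon^{1/2}$ at $\varepsilon$-optimal controls. The case
of BSDEs (Remark \ref{bsde}) suggests that $R(p)=O(p^2)$.

Neither $p^2$ nor $\varepsilon^{1/2}$ is correct for (\ref{state}). Suppose
that all data have Lipschitz gradients, that $b,\sigma,g$ are Lipschitz, and
that the gradients of $k$ and $l_2$ in the backward variables grow with power
$r-1$, where $r\in[1,2]$. The growth allowed in \cite{WX} is $r=2$. For
$p,\varepsilon\in(0,1]$ put
\[
\omega_r(p)=\begin{cases}p^2\sqrt{\log(e/p)},&r=1,\\ p^{3-r},&1<r\le2,\end{cases}
\qquad
\varrho_r(\varepsilon)=\begin{cases}\varepsilon^{1/2}(\log(e/\varepsilon))^{1/4},&r=1,\\
\varepsilon^{(2-r)/(3-r)},&1<r\le2.\end{cases}
\]
Our results are as follows.

(i) In bounded directions, $|R(p)|\le C\omega_r(p)$ (Theorem \ref{upper}).

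(ii) No smaller order is possible (Theorem \ref{lower}, the main result). This
holds for scalar equations with $\psi$ in any nondegenerate compact interval,
on any horizon, and for \emph{every} non-affine generator $g(Z(s,t))$ of the
above class. For $r>1$ we also assume $\limsup_{|z|\to\infty}|g(z)/z|>0$. In
particular, even $\int_0^TEY(t)dt$ has no second-order expansion at the
endpoint of a generic segment of admissible controls. For $r=2$, the term
$o(p)$ in (\ref{R}) admits no rate at all.

(iii) Under an exact penalty condition on the constraint $EY=\rho$, feasible
$\varepsilon$-optimal controls in a bounded subset of $L^2$ satisfy the
variational inequality, in bounded directions, up to $C\varrho_r(\varepsilon)$
(Theorem \ref{near}). This rate is attained for each $r$, with smooth,
deterministic, time-independent coefficients (Examples \ref{exA} and
\ref{exB}). The control set in the examples is a box for $r>1$ and a
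half-plane for $r=1$.

The logarithm has the following origin. The adjoint process at time $s$ is a
stochastic integral whose integrand the control can choose afresh for each
$s$. By running through $2^n$ patterns, a bounded control makes the adjoint
process of size $\sqrt n$ on one interval of length about $2^{-n}$. This
interval is random but is known in advance, so a bounded perturbation can
concentrate its martingale integrand there. Besides this construction we use
Yong's duality principle \cite{Y07}, the estimate of \cite{HT}, the classical
growth of Gaussian maxima, and the Banach--Steinhaus category argument.

Section 2 collects the facts on BSVIEs that we need. Section 3 contains the
upper bounds, the lower bounds and the variational inequality. Section 4 gives
the two examples.

\section{Preliminaries}

Let $B$ be a $d$-dimensional Brownian motion on a complete probability space
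$(\Omega,\F,P)$, with augmented natural filtration $\mathbb F=\{\F_t\}$.

\subsection{Notations}

We write $E_t=E[\,\cdot\,|\F_t]$. The norm of $L^a(\Omega)$ is $\|\cdot\|_a$,
and $\|\cdot\|_{L^a}$ is the $L^a$ norm in $\omega$ and all time variables.
The space $L^2_{\F_T}(0,T)$ consists of the square integrable
$\mathcal B([0,T])\otimes\F_T$-measurable $\R^m$-valued processes, and
$L^2_{\mathbb F}(0,T)$ of the adapted ones. Positive constants $c,C$ may change
from line to line.

Let $d=1$, let $\ell>0$, and let $\alpha$ be a bounded stopping time. Put
\[
\tau=(\alpha+\ell)\wedge\inf\{t\ge\alpha:|B_t-B_\alpha|\ge\sqrt\ell\},\qquad
\chi=\one_{[\alpha,\tau)},\qquad \xi=B_\tau-B_\alpha=\int\chi\,dB .
\]
We call $(\chi,\xi)$ the \emph{pulse of length $\ell$ at $\alpha$}. By the
strong Markov property and scaling,
\begin{equation}\label{pulse}
|\xi|\le\sqrt\ell,\qquad E\Big[\int\chi(t)dt\,\Big|\,\F_\alpha\Big]=c_*\ell,
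\end{equation}
where $c_*>0$ is an absolute constant.

\subsection{Backward stochastic Volterra integral equations}

Let $G(t,s,y,\zeta)$ be jointly measurable, progressively measurable in $s$,
and uniformly Lipschitz in $(y,\zeta)$. An adapted M-solution \cite{Y08} of the
BSVIE with generator $G$ and free term $\psi$ amounts to a process
$Y\in L^2_{\mathbb F}(0,T)$ such that
\begin{equation}\label{M}
Y(t)=E_t\Big[\psi(t)+\int_t^TG(t,s,Y(s),Z(s,t))ds\Big],\qquad
Y(s)=EY(s)+\int_0^sZ(s,t)dB_t .
\end{equation}
The remaining values of $Z$ come from martingale representation and play no
role below. We therefore consider $Z(s,t)$ only for $t<s$, and call it the
\emph{integrand} of $Y$.

The next lemma is due to Yong \cite{Y08} for $a=2$. Higher moments are due to
Hamaguchi and Taguchi \cite[Theorem 3.4]{HT}. We include a short proof of the
case we use.

\begin{lemma}\label{wp}
Let $a\in\{2,4\}$ and $\varphi(t)=|\psi(t)|+\int_t^T|G(t,s,0,0)|ds$. If the
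right side below is finite, then (\ref{M}) has a unique solution, and
\[
\Big\|\Big(\int_0^T|Y(t)|^2dt+\int_0^T\!\!\int_t^T|Z(s,t)|^2dsdt\Big)^{1/2}\Big\|_a
\le C\Big\|\Big(\int_0^T\varphi(t)^2dt\Big)^{1/2}\Big\|_a .
\]
Uniqueness also holds for the equation restricted to any interval $[t_0,T]$.
\end{lemma}

\begin{proof}
Put $N(y)=\|(\int_0^Te^{\lambda t}|y(t)|^2dt)^{1/2}\|_a$. The process
$t\mapsto E_ty(t)$ has norm at most $\sqrt2N(y)$. For $a=2$ this is clear. For
$a=4$ it is Stein's inequality: if $w\ge0$ and $\|w\|_2=1$, Doob's inequality
gives
\[
E\Big[w\int_0^Te^{\lambda t}E_t|y(t)|^2dt\Big]
\le E\Big[\sup_tE_tw\int_0^Te^{\lambda t}|y(t)|^2dt\Big]\le2N(y)^2 .
\]
Let $y$ be adapted, with integrand $z$. The Burkholder--Davis--Gundy (BDG)
inequality for the $L^2(e^{\lambda s}ds)$-valued martingale
$t\mapsto E_ty(\cdot)$ gives
\[
\Big\|\Big(\int_0^T\!\!\int_t^Te^{\lambda s}|z(s,t)|^2dsdt\Big)^{1/2}\Big\|_a\le CN(y),
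\]
with $C$ independent of $\lambda$. Finally,
$e^{\lambda t}(\int_t^T|w(s)|ds)^2\le\lambda^{-1}\int_t^Te^{\lambda s}|w(s)|^2ds$
for any function $w$. Hence the right side of the first equation in (\ref{M})
is a $C\lambda^{-1/2}$-Lipschitz function of $Y$ for the norm $N$. At $Y=0$ its
norm is at most $CN(\varphi)$. For large $\lambda$ the contraction principle
applies, on $[0,T]$ and on $[t_0,T]$.
\end{proof}

\section{Stochastic optimization problem}

\subsection{Formulation}

Let $K,\bar K\subset\R^m$ be nonempty and convex. The set $\U$ of
\emph{admissible} controls consists of the pairs
$v=(\psi,u)\in L^2_{\F_T}(0,T)\times L^2_{\mathbb F}(0,T)$ with values in
$\bar K\times K$. Given a continuous $\rho:[0,T]\to\R^m$, an admissible control
is \emph{feasible} if $EY(t)=\rho(t)$ a.e. The additional constraint on
$\int_0^TEY(t)dt$ in \cite{WX} follows from this one. Let $J^*$ be the supremum
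of $J$ over feasible controls. A feasible $v$ is \emph{$\varepsilon$-optimal}
if $J(v)\ge J^*-\varepsilon$.

The data are defined for all values of the space variables
$x,y,u,\psi\in\R^m$ and $\zeta\in\R^{m\times d}$, and gradients refer to these
variables. We assume:
\begin{description}
\item[$(\mathbf A_1)$] The process $f$ is measurable and adapted, with
$\sup_t\|f(t)\|_2<\infty$. The maps $b,\sigma,g$ are jointly measurable and
progressively measurable in $s$, and $l_1,l_2,q,h,k$ are Borel. Uniformly in
$(t,s,\omega)$, these eight maps have Lipschitz gradients, and their values and
gradients at the origin are bounded.
\item[$(\mathbf A_2)$] The gradients of $b,\sigma,g$ are bounded.
\item[$(\mathbf A_3)_r$]
$|k_y|+|l_{2y}|+|l_{2\zeta}|\le C(1+|x|+|y|+|\zeta|+|u|)^{r-1}$, where
$r\in[1,2]$.
\end{description}
Note that $(\mathbf A_3)_2$ follows from $(\mathbf A_1)$. By Gronwall's
inequality and Lemma \ref{wp}, the state $(X,X(T),Y,Z)$ is a Lipschitz function
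of $v$ for the $L^2$ norms, on the whole of
$L^2_{\F_T}(0,T)\times L^2_{\mathbb F}(0,T)$. Hence $J$ is locally Lipschitz.

\subsection{Variational equation}

Fix a control $v$ and a direction $\hat v=(\hat\psi,\hat u)$. Derivatives such
as $g_y(t,s)$ are evaluated along $v$ and its state. The variational equation
of \cite{WX} is
\[
\left\{\begin{aligned}
\delta X(t)&=\int_0^t[b_x\delta X(s)+b_u\hat u(s)]ds
+\int_0^t[\sigma_x\delta X(s)+\sigma_u\hat u(s)]dB_s,\\
\delta Y(t)&=E_t\Big[\hat\psi(t)+\int_t^T[g_x\delta X(s)+g_y\delta Y(s)
+g_\zeta\delta Z(s,t)+g_u\hat u(s)]ds\Big],
\end{aligned}\right.
\]
where $\delta Z$ is the integrand of $\delta Y$. The first variation
$\delta J(v;\hat v)$ is obtained from (\ref{cost}) by replacing each reward by
its gradient applied to the corresponding entries of
$(\delta X,\delta Y,\delta Z,\hat u,\hat\psi)$. By the dominated convergence
argument of \cite[Lemma 5]{WX}, these objects are the G\^ateaux derivatives of
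the state and of $J$. Let $(X^p,Y^p,Z^p)$ be the state for $v+p\hat v$, and
write
\[
\Delta X=X^p-X,\qquad \bar X=\Delta X-p\,\delta X,
\]
with the same notation for $Y$ and $Z$.

\begin{theorem}\label{upper}
Assume $(\mathbf A_1)$, $(\mathbf A_2)$, $(\mathbf A_3)_r$. For each $M_0$
there is $C$ such that, whenever $\|v\|_{L^2}\le M_0$, $|\hat\psi|\le1$,
$|\hat u|\le1$ and $0<p\le1$,
\[
|R(p)|\le C\omega_r(p),\qquad E\int_0^T|\bar Y(t)|dt\le C\omega_1(p).
\]
\end{theorem}

\begin{proof}
\textbf{(1) Increments.} The BDG and Gronwall inequalities give
$\sup_t\|\Delta X(t)\|_4\le Cp$. The Taylor remainders of $b$ and $\sigma$ are
at most $C(|\Delta X|^2+p^2)$, so the same inequalities give
$\sup_t\|\bar X(t)\|_2\le Cp^2$. Put
\[
D(t)=\int_t^T\big(|\Delta X(s)|^2+|\Delta Y(s)|^2+|\Delta Z(s,t)|^2+p^2\big)ds .
\]
The process $\Delta Y$ solves an equation of the form (\ref{M}), with free term
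$p\hat\psi$ and $|G(t,s,0,0)|\le C(|\Delta X(s)|+p)$. Lemma \ref{wp} with $a=4$
yields
\begin{equation}\label{D}
\|\Delta Y\|_{L^2}\le Cp,\qquad\Big\|\int_0^TD(t)dt\Big\|_2\le Cp^2 .
\end{equation}
Let $Q(t,s)$ be the first-order Taylor remainder of $g$ between the two states
and controls. The gradient of $g$ is both bounded and Lipschitz, so
\begin{equation}\label{Q}
\int_t^T|Q(t,s)|ds\le C\min\{D(t),D(t)^{1/2}\}.
\end{equation}
Moreover,
\begin{equation}\label{Ybar}
\bar Y(t)=E_t\int_t^T\big[g_y\bar Y(s)+g_\zeta\bar Z(s,t)+g_x\bar X(s)+Q(t,s)\big]ds .
\end{equation}

\textbf{(2) Duality.} The Taylor remainders of the rewards contribute $O(p^2)$
to $R(p)$, and so do the terms containing $\bar X$. Thus $R(p)=I+O(p^2)$, where
\[
I=E\int_0^T\langle\Lambda_0(s),\bar Y(s)\rangle ds
+E\int_0^T\!\!\int_0^s\langle\Lambda_1(t,s),\bar Z(s,t)\rangle dtds,
\]
with $\Lambda_0(s)=k_y(Y(s))+\int_0^sl_{2y}(t,s)dt$ and
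$\Lambda_1(t,s)=E_tl_{2\zeta}(t,s)$. As in \cite{Y07}, introduce the adjoint
equation
\begin{equation}\label{adj}
\Pi(s)=\Lambda_0(s)+\int_0^sg_y(t,s)^\top\Pi(t)dt
+\int_0^s\big(\Lambda_1(t,s)+E_t[g_\zeta(t,s)]^\top\Pi(t)\big)dB_t ,
\end{equation}
where $\top$ denotes the adjoint linear map. By Picard iteration and the BDG
inequality, it has a unique adapted solution, and for $2\le a<\infty$,
\begin{equation}\label{La}
\|\Pi\|_{L^a}\le C_a(\|\Lambda_0\|_{L^a}+\|\Lambda_1\|_{L^a}).
\end{equation}
Pair (\ref{adj}) with $\bar Y(s)$ and use It\^o's isometry. Since $\Pi(t)$ and
$\bar Z(s,t)$ are $\F_t$-measurable,
\[
E\int_0^T\langle\Pi,\bar Y\rangle ds
=I+E\int_0^T\!\!\int_t^T\langle\Pi(t),g_y\bar Y(s)+g_\zeta\bar Z(s,t)\rangle dsdt .
\]
Pairing (\ref{Ybar}) with $\Pi(t)$ and comparing, we obtain
\begin{equation}\label{dual}
I=E\int_0^T\!\!\int_t^T\langle\Pi(t),g_x\bar X(s)+Q(t,s)\rangle dsdt .
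\end{equation}
The term with $\bar X$ is $O(p^2)$. By (\ref{Q}), it remains to bound
\[
I_0=E\int_0^T|\Pi(t)|\min\{D(t),D(t)^{1/2}\}dt .
\]

\textbf{(3) The case $r>1$.} Take $a=2/(r-1)$. By $(\mathbf A_3)_r$ and
(\ref{La}), $\|\Pi\|_{L^a}\le C$. Since $\min\{D,D^{1/2}\}\le D^{(3-r)/2}$,
H\"older's inequality and (\ref{D}) give
\[
I_0\le C\Big(E\int_0^TD(t)dt\Big)^{(3-r)/2}\le Cp^{3-r}.
\]

\textbf{(4) The case $r=1$.} Now $\Lambda_0$ and $\Lambda_1$ are bounded, so
$\|\Pi\|_{L^4}\le C$. Put $\Theta=(1+\int_0^T|\Pi|^2dt)^{1/2}$, and let $W(s)$
be the stochastic integral in (\ref{adj}). Then
$|\Pi(s)|\le C_0\Theta+|W(s)|$. For fixed $s$, the variable $W(s)$ is the final
value of a continuous martingale with quadratic variation at most $C\Theta^2$.
The exponential martingale inequality and Chebyshev's inequality give, for
$\lambda\ge1$ and $j\ge0$,
\[
P\big(|W(s)|>\lambda\Theta,\ 2^j\le\Theta<2^{j+1}\big)
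\le C\min\{e^{-c\lambda^2},4^{-j}\}\le C2^{-j}e^{-c\lambda^2/2}.
\]
Summing over $j$, we see that
$H=\{(s,\omega):|\Pi(s)|>(C_0+\lambda)\Theta\}$ has measure
$|H|\le Ce^{-c\lambda^2}$. Therefore
\[
I_0\le(C_0+\lambda)\|\Theta\|_2\Big\|\int_0^TDdt\Big\|_2
+\|\Pi\|_{L^4}|H|^{1/4}\Big(E\int_0^TDdt\Big)^{1/2}
\le C\lambda p^2+Ce^{-c\lambda^2}p .
\]
Taking for $\lambda$ a large multiple of $\sqrt{\log(e/p)}$ gives
$I_0\le C\omega_1(p)$.

Finally, (\ref{dual}) and this last step apply to any bounded adapted
$\Lambda_0$, with $\Lambda_1=0$. The choice
$\Lambda_0=\one_{\{\bar Y\ne0\}}\bar Y/|\bar Y|$ proves the second estimate.
\end{proof}

\begin{remark}\label{bsde}
Consider instead a scalar BSDE with generator $g(Z)$ and reward
$E\int_0^Tk(Y)dt$, and perturb its terminal value in a bounded direction. Then
$I=E\int_0^T\Pi Q\,dt$, where $d\Pi=k'(Y)dt+g'(Z)\Pi\,dB$ and $\Pi(0)=0$. Here
$\sup_t|\Pi(t)|$ is square integrable, and $\|\int_0^T|Q|dt\|_2\le Cp^2$ by the
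usual $L^4$ estimate. So $R(p)=O(p^2)$ for every $r\in[1,2]$.
\end{remark}

\subsection{Lower bounds}

In this subsection $m=d=1$, there is no forward equation, and $\psi$ is the
only control:
\begin{equation}\label{scalar}
Y(t)=\psi(t)+\int_t^Tg(Z(s,t))ds-\int_t^TZ(t,s)dB_s,\qquad
J(\psi)=E\int_0^Tk_r(Y(t))dt .
\end{equation}
Here $k_1(y)=y$, and $k_r(y)=(1+y^2)^{r/2}$ for $1<r\le2$. We assume:
\begin{description}
\item[$(\mathbf N)_r$] The derivative $g'$ is bounded, Lipschitz and not
constant. If $r>1$, then also $\limsup_{|z|\to\infty}|g(z)/z|>0$.
\end{description}
For instance, $g(z)=\sqrt{1+z^2}$ satisfies $(\mathbf N)_r$ for all $r$. Under
$(\mathbf N)_r$, Theorem \ref{upper} applies to (\ref{scalar}). We first work
on a short horizon, with controls that depend on $p$.

\begin{lemma}\label{local}
Assume $(\mathbf N)_r$ and $g(0)=0$, and let $0<\kappa\le1$. Let $T=3\eta$,
where $\eta>0$ is small enough in terms of $g$ and $\kappa$. Replace $J$ by
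$E\int_0^Tk_r(y_0(t)+Y(t))dt$, where $y_0$ is bounded and deterministic. Then
there are $c>0$, numbers $p_n\to0$, controls $\psi_n$ and directions
$\hat\psi_n$, with $|\psi_n|,|\hat\psi_n|\le\kappa$, whose remainders satisfy
$|R_n(p_n)|\ge c\,\omega_r(p_n)$.
\end{lemma}

\begin{proof}
Put $\gamma=g'(0)$ and $L=\sup|g'|$. Since $g$ is not affine, we can fix
$\theta\ne0$ with
\[
\vartheta:=g(\theta)-\gamma\theta\ne0 .
\]
Steps (1)--(4) treat $r=1$, where $y_0$ has no effect on the remainder. Step
(5) treats $r>1$.

\textbf{(1) A family of $2^n$ patterns.} The function $(g'(z)-\gamma)/z$ tends
to zero at infinity and does not vanish identically, so it is not constant.
Hence there are $z_1,z_2$ such that $a_i=g'(z_i)-\gamma$ satisfy
$c_0:=z_2a_1-z_1a_2>0$. Divide $[0,\eta)$ into $n$ equal intervals $I_j$.
Define deterministic functions on $[0,\eta)$ by
\[
(z,a,w)=\begin{cases}(z_1,a_1,z_2)&\text{on the first half of each }I_j,\\
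(z_2,a_2,-z_1)&\text{on the second half.}\end{cases}
\]
Then $\int_{I_j}zw\,dt=0$ and $\int_{I_j}aw\,dt=c_0\eta/(2n)$.

Let $\mathcal E_t=\exp(\gamma B_t-\gamma^2t/2)$. For $S\subset\{1,\dots,n\}$,
let $\iota_S$ be the indicator of $\bigcup_{j\in S}I_j$, and put
\[
\tau_S=\eta\wedge\inf\Big\{t:\Big|\int_0^t\iota_Sz\,dB\Big|\ge\kappa\Big\},\qquad
y_S=\int_0^{\tau_S}\iota_Sz\,dB,\qquad
\Gamma_S=\int_0^{\tau_S}\iota_Sa\,\mathcal E\,dB .
\]
We evaluate these finitely many variables at the $\F_\eta$-measurable index
$\nu=\{j:\int_{I_j}w\,dB>0\}$. We claim that, for small $\eta$ and all $n$,
\begin{equation}\label{gain}
E\Gamma_\nu\ge c\sqrt{n\eta}.
\end{equation}
In the proof of this claim, constants do not depend on $n$ or on $\eta\le1$.

Let $\Gamma'=\sum_{j\in\nu}\int_{I_j}a\,dB$. For a centered Gaussian pair
$(N_1,N_2)$ we have
$E[N_1\one_{\{N_2>0\}}]=E[N_1N_2]/(\sqrt{2\pi}\|N_2\|_2)$. Hence
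$E\Gamma'=c_1\sqrt{n\eta}$ with $c_1>0$. For an adapted process $\phi$, write
$\phi_j^*=\sup_{t\in I_j}|\int_{\inf I_j}^t\phi\,dB|$. Pathwise,
\[
|\Gamma_\nu-\Gamma'|\le\sum_j\big(a(\mathcal E-1)\big)^*_j
+2\,\one_{\{\tau_\nu<\eta\}}\sum_ja^*_j .
\]
Since $\|\mathcal E_t-1\|_2\le C\sqrt\eta$ for $t\le\eta$, Doob's inequality
gives
\[
E|\Gamma_\nu-\Gamma'|\le C\sqrt{n\eta}\,\big(\sqrt\eta+P(\tau_\nu<\eta)^{1/2}\big).
\]
On the event $\{\tau_\nu<\eta\}$,
\[
\kappa\le\max_i\Big|\sum_{j\le i}\one_{\{j\in\nu\}}\int_{I_j}z\,dB\Big|+\max_jz^*_j .
\]
The summands are independent. They are also centered, because
$\int_{I_j}z\,dB$ and $\int_{I_j}w\,dB$ are orthogonal and hence independent.
By Doob's inequality, both maxima have second moment at most $C\eta$. Thus
$P(\tau_\nu<\eta)\le C\eta/\kappa^2$, and (\ref{gain}) follows.

We now fix $\eta$ so small that (\ref{gain}) holds, $L\sqrt\eta\le1/2$ and
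$L\eta\max_i|z_i|\le\kappa$. From here on, constants may depend on $\eta$ but
not on $n$.

\textbf{(2) The control.} Divide $[\eta,2\eta)$ into $2^n$ intervals $A_S$ of
length $\ell=\eta2^{-n}$. Let $Y(s)=y_S$ for $s\in A_S$, and $Y(s)=0$ for
$s\notin[\eta,2\eta)$. The integrand of $Y$ is
\[
Z(s,t)=z(t)\iota_S(t)\one_{\{t\le\tau_S\}}\quad\text{for }s\in A_S,
\]
and zero for all other $s$. In particular $Z(s,t)=0$ whenever $t>\eta$. The
process $Y$ is the state of the control
\[
\psi_n(t)=Y(t)-\int_t^Tg(Z(s,t))ds .
\]
The first term vanishes for $t<\eta$ and the second for $t>\eta$, so
$|\psi_n|\le\kappa$.

The adjoint equation (\ref{adj}) reads
$\Pi(s)=1+\int_0^sg'(Z(s,t))\Pi(t)dB_t$. Thus $\Pi=\mathcal E$ on $[0,\eta)$.
Consequently, on $[0,T]$,
\[
\Pi=\Pi_0+\Gamma,\qquad\Pi_0(s)=1+\gamma\int_0^s\Pi\,dB,\qquad
\Gamma(s)=\sum_S\Gamma_S\one_{A_S}(s).
\]
By (\ref{La}) and Doob's inequality,
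$\|\sup_s|\Pi_0(s)|\|_2+\|\Gamma\|_{L^2}\le C$.

\textbf{(3) The direction.} The left endpoint of $A_\nu$ is
$\F_\eta$-measurable and at least $\eta$, so it is a stopping time. Let
$(\chi,\xi)$ be the pulse of length $\ell$ at this time, and put
\begin{equation}\label{dir}
p=p_n=|\theta|\sqrt\ell/\kappa,\qquad
\hat\psi_n=p^{-1}\theta\xi\,\one_{[2\eta,3\eta]} .
\end{equation}
Then $|\hat\psi_n|\le\kappa$. By uniqueness on $[2\eta,3\eta]$, we have
$Y^p(s)=\theta\xi$ and $Z^p(s,t)=\theta\chi(t)$ for $s\ge2\eta$. Hence
\[
\Delta Y(t)=\eta g(\theta)\chi(t)+\int_t^{2\eta}g(\Delta Z(s,t))ds,
\qquad\eta<t<2\eta .
\]
We show that the last integral is negligible. For $\eta<t<2\eta$ let
$F(t)=\int_t^{2\eta}|\Delta Z(s,t)|ds$, and put
$[F]=(E_\eta\int_\eta^{2\eta}F^2dt)^{1/2}$, which is finite a.s. Use
Minkowski's inequality and It\^o's isometry conditionally on $\F_\eta$,
together with $\chi\le\one_{A_\nu}$:
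\[
\begin{aligned}
[F]&\le\int_\eta^{2\eta}\Big(E_\eta\int_\eta^s|\Delta Z(s,t)|^2dt\Big)^{1/2}ds
\le\int_\eta^{2\eta}\big(E_\eta|\Delta Y(s)|^2\big)^{1/2}ds\\
&\le\eta|g(\theta)|\ell+L\sqrt\eta\,[F].
\end{aligned}
\]
Therefore $\|F\|_{L^2}\le C\ell$.

\textbf{(4) The remainder.} The reward is linear, so (\ref{dual}) gives exactly
\[
R_n(p)=E\int_0^T(\Pi_0(t)+\Gamma(t))\int_t^TQ(t,s)dsdt,\qquad
Q=g(Z^p)-g(Z)-g'(Z)\Delta Z .
\]
By (\ref{D}) and (\ref{Q}), the part with $\Pi_0$ is $O(p^2)=O(\ell)$. In the
part with $\Gamma$ we have $\eta\le t<2\eta$. The values $s<2\eta$ contribute
at most $2L\|\Gamma\|_{L^2}\|F\|_{L^2}=O(\ell)$. For $s\ge2\eta$ we have
$Q(t,s)=\vartheta\chi(t)$. So, by (\ref{pulse}),
\[
R_n(p)=\eta\vartheta E\Big[\Gamma_\nu\int\chi\,dt\Big]+O(\ell)
=\eta\vartheta c_*\ell\,E\Gamma_\nu+O(\ell).
\]
By (\ref{gain}), $|R_n(p_n)|\ge c\,\ell\sqrt n$ for large $n$. This is the
assertion, since $\ell\asymp p_n^2$ and $n\asymp\log(e/p_n)$.

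\textbf{(5) The case $r>1$.} Let $z$ run through a sequence with
$|z|\to\infty$ and $|g(z)|\ge c|z|$. Put $\ell=\kappa^2/z^2$, which we may
assume to be less than $\eta$. Let $(\chi,\xi)$ be the pulse of length $\ell$
at $0$. Take $\psi_n=z\xi\one_{[\eta,2\eta)}$, and define $p$ and $\hat\psi_n$
by (\ref{dir}). Both processes are bounded by $\kappa$.

On $[\ell,T]$ we have $Y=\psi_n$, $Y^p=\psi_n+p\hat\psi_n$ and
$\delta Y=\hat\psi_n$, so $\bar Y=0$ there. For $t<\ell$,
\[
\begin{aligned}
Y(t)&=\eta g(z)\chi(t)+\int_t^\ell g(Z(s,t))ds,\\
\bar Y(t)&=\eta\vartheta\chi(t)+\int_t^\ell\big[g(Z^p)-g(Z)-pg'(Z)\delta Z\big](s,t)ds .
\end{aligned}
\]
By the Cauchy--Schwarz inequality and Lemma \ref{wp}, the two integrals have
norms $O(\sqrt\ell)$ and $O(p\sqrt\ell)=O(\ell)$ in $L^2([0,\ell]\times\Omega)$.
Put $\lambda=k_r'(\eta g(z))$, so that $|\lambda|\ge c|z|^{r-1}\ge cp^{1-r}$.
Since $k_r'$ is Lipschitz and $k_r'(0)=0$, the difference
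$k_r'(y_0+Y)-\lambda\chi$ has norm $O(\sqrt\ell)$ in the same space. Hence
\[
R_n(p)=E\int_0^\ell k_r'(y_0+Y)\bar Y\,dt+O(p^2)
=\lambda\eta\vartheta c_*\ell+O(|\lambda|\ell^{3/2})+O(\ell).
\]
For large $|z|$ this gives $|R_n(p)|\ge cp^{3-r}$.
\end{proof}

We now pass to a fixed control and a fixed direction, on any horizon.

\begin{theorem}\label{lower}
Let $r\in[1,2]$ and assume $(\mathbf N)_r$. Let $T>0$, let $\bar K$ be a
compact interval with nonempty interior, and give $\U$ the $L^2$ metric. Let
$\omega:(0,1]\to(0,\infty)$ satisfy $\omega(p)/\omega_r(p)\to0$ as
$p\downarrow0$. Then, for the system (\ref{scalar}), the pairs
$(\psi^0,\psi^1)$ with
\[
\limsup_{p\downarrow0}
\frac{\big|J(\psi^0+p(\psi^1-\psi^0))-J(\psi^0)-p\,\delta J(\psi^0;\psi^1-\psi^0)\big|}{\omega(p)}
=\infty
\]
form a dense $G_\delta$ subset of $\U\times\U$.
\end{theorem}

\begin{proof}
For fixed $p$, the remainder $R(p)$ is a continuous function of the pair.
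Indeed, along a convergent sequence of pairs the states converge in $L^2$, and
Lemma \ref{wp} with dominated convergence gives
\[
\|\delta Y_j-\delta Y\|_{L^2}\le C\|\hat\psi_j-\hat\psi\|_{L^2}
+C\|(g'(Z_j)-g'(Z))\delta Z\|_{L^2}\to0 .
\]
Therefore the sets
\[
\mathcal C_N=\{(\psi^0,\psi^1):|R(p)|\le N\omega(p)\text{ for all }0<p\le1/N\}
\]
are closed. The set in the theorem is the complement of their union, and $\U$
is complete. By Baire's theorem, it suffices to show that no $\mathcal C_N$
contains a ball.

Suppose that $\mathcal C_N$ contains a ball centered at $(\psi^0,\psi^1)$.
Choose $x_0$ and $\kappa\in(0,1]$ with
$[x_0-2\kappa,x_0+2\kappa]\subset\bar K$. Put $t_0=T-3\eta$. Since $\bar K$ is
bounded, for small $\eta$ every admissible modification of the pair on
$[t_0,T]$ stays in the ball. Apply Lemma \ref{local} to the generator $g-g(0)$,
the Brownian motion $B_{t_0+\cdot}-B_{t_0}$ and the function
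$y_0(t)=x_0+g(0)(3\eta-t)$. On $[t_0,T]$, replace the pair by
\[
\big(x_0+\psi_n(\cdot-t_0),\ x_0+(\psi_n+\hat\psi_n)(\cdot-t_0)\big).
\]

By uniqueness, $Y^p(t_0+\cdot)$ is $y_0$ plus the state in Lemma \ref{local}.
It is independent of $\F_{t_0}$, so $Z^p(s,t)=0$ for $t<t_0<s$. Hence $Y^p$ on
$[0,t_0]$ does not depend on $\psi_n$ or $\hat\psi_n$. The remainder of the
modified pair is therefore $R_0+R_n$, where $R_0$ is the remainder of the pair
modified by $(x_0,x_0)$. Both modified pairs lie in $\mathcal C_N$, so
$|R_n(p)|\le2N\omega(p)$ for all $p\le1/N$. For large $n$ this contradicts
$|R_n(p_n)|\ge c\,\omega_r(p_n)$.
\end{proof}

\begin{remark}
For $r=1$ we have $R(p)=E\int_0^T\bar Y\,dt$, so the second estimate of Theorem
\ref{upper} is sharp too. Taking $\omega(p)=p^2$ gives a dichotomy among
generators $g(\zeta)$ with bounded Lipschitz derivative: $\int_0^TEY(t)dt$ has
a second-order expansion along every segment of $\U$ if and only if $g$ is
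affine. The segments in Theorem \ref{lower} are admissible, like the
perturbations in \cite{WX}, but they need not be feasible. The controls in
Section 4 are feasible.
\end{remark}

\subsection{Variational inequality}

Let $\mathcal D(v)$ be the convex set of directions $\hat v$ with
$v+\hat v\in\U$, $|\hat\psi|\le1$ and $|\hat u|\le1$. The \emph{defect} of a
feasible control $v$ is
\[
\mathfrak d(v)=\inf_{h_0\in L^2(0,T;\R^m)}\ \sup_{\hat v\in\mathcal D(v)}
\Big\{\delta J(v;\hat v)+\int_0^T\langle h_0(t),E\delta Y(t)\rangle dt\Big\}\ge0 .
\]
It measures the failure of the variational inequality of \cite[Theorem 8]{WX}
in normal form, that is, with weight one on $J$. Our signs are opposite to
those of \cite{WX}.

The constraint $EY=\rho$ is infinite-dimensional. For such constraints,
nonzero multipliers need not exist without a further condition; see
\cite{LLZZ}. We do not rely on the multipliers of \cite{WX}. We assume instead
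the following exact penalty condition, a global form of Clarke's calmness
\cite{C}.
\begin{description}
\item[$(\mathbf C)$] $J^*$ is finite, and there is $M\ge0$ such that
$J(v)\le J^*+M\int_0^T|EY(t)-\rho(t)|dt$ for all $v\in\U$.
\end{description}

\begin{theorem}\label{near}
Assume $(\mathbf A_1)$, $(\mathbf A_2)$, $(\mathbf A_3)_r$ and $(\mathbf C)$.
For each $M_0$ there is $C$ such that, for $0<\varepsilon\le1$, every
$\varepsilon$-optimal control with $\|v\|_{L^2}\le M_0$ satisfies
$\mathfrak d(v)\le C\varrho_r(\varepsilon)$. The bound is achieved by a
multiplier with $|h_0|\le M$.
\end{theorem}

\begin{proof}
Let $\hat v\in\mathcal D(v)$ and $0<p\le1$. Apply $(\mathbf C)$ to
$v+p\hat v$. Both estimates of Theorem \ref{upper}, together with
$\omega_1\le C\omega_r$, give
\[
\delta J(v;\hat v)-M\int_0^T|E\delta Y(t)|dt\le\frac{\varepsilon+C\omega_r(p)}p .
\]
Take $p=\varepsilon^{1/(3-r)}$ if $r>1$, and
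$p=\varepsilon^{1/2}(\log(e/\varepsilon))^{-1/4}$ if $r=1$. The right side is
then at most $C\varrho_r(\varepsilon)$. The left side is the minimum of
$\delta J+\int_0^T\langle h_0,E\delta Y\rangle dt$ over the set
$\{|h_0|\le M\}$, which is convex and weakly compact in $L^2$. This expression
is affine and weakly continuous in each of $h_0$ and $\hat v$. By Sion's
minimax theorem \cite{S}, a single $h_0$ serves all $\hat v\in\mathcal D(v)$.
\end{proof}

\section{Examples}

We show that the rate in Theorem \ref{near} is attained for every $r$. In both
examples $d=1$, $T=3$, $K=\{0\}$, and all data not mentioned are zero. The
defect is bounded from below by the following observation.

\begin{lemma}\label{mv}
Let $\psi^\theta$, $0\le\theta\le\pi/2$, be a $C^1$ curve in $L^2$ of feasible
controls. Suppose that $\lambda>0$ and
$-\lambda\partial_\theta\psi^\theta\in\mathcal D(\psi^\theta)$ for all
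$\theta$. Then, for some $\theta$,
\[
\mathfrak d(\psi^\theta)\ge\frac{2\lambda}\pi\big(J(\psi^0)-J(\psi^{\pi/2})\big).
\]
\end{lemma}

\begin{proof}
The state and $J$ are locally Lipschitz and G\^ateaux differentiable, so the
chain rule holds along the curve. Since $EY=\rho$ on the curve, $E\delta Y=0$
in the direction $\partial_\theta\psi^\theta$. The multiplier term therefore
vanishes in this direction, and
$\mathfrak d(\psi^\theta)\ge-\lambda\frac d{d\theta}J(\psi^\theta)$. Now apply
the mean value theorem.
\end{proof}

Fix $\beta\in C_c^\infty(\R)$ with $\beta(x)=x$ on $[-4,4]$ and
$|\beta(x)|\le|x|$. Let $n$ be large and put $\ell=2^{-n}$. Define $I_j$,
$\iota_S$ and $A_S$ as in Lemma \ref{local}, with $\eta=1$. This time let
\[
\nu=\{j:B_{j/n}>B_{(j-1)/n}\},
\]
and let $(\chi,\xi)$ be the pulse of length $\ell$ at the left endpoint of
$A_\nu$. The index $\nu$ is uniformly distributed over the $2^n$ subsets. Hence
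$\bar\chi(t):=E\chi(t)$ is at most $\ell$, and it vanishes outside $[1,2)$.
Subscripts on $\psi,Y,Z,y,\zeta$ now denote components.

\begin{example}\label{exA}
Let $1<r\le2$ and $m=3$. Take
\[
\bar K=[-1,1]\times[0,1]\times[-1,1],\qquad
g(\zeta)=(0,\sin^2\zeta_1,\zeta_1),\qquad\rho=(0,\tfrac12,0),
\]
\[
k(y)=-\beta(y_2/w)(w^r-w),\qquad\text{where }w=(1+y_3^2)^{1/2}.
\]
\emph{The assumptions of Theorem \ref{near} hold. There are
$\varepsilon_n\to0$ and $\varepsilon_n$-optimal controls with defect at least
$c\varrho_r(\varepsilon_n)$.} For $r=2$, the defect thus stays bounded away
from zero along a maximizing sequence.

We first check the assumptions. As a function of $(y_2,w)$ on $\{w\ge1\}$, the
reward $k$ has first derivatives $O(w^{r-1})$ and second derivatives
$O(w^{r-2})$. Since $|w'|\le1$ and $w''=w^{-3}$, assumptions $(\mathbf A_1)$,
$(\mathbf A_2)$ and $(\mathbf A_3)_r$ hold. Every admissible control has
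$0\le Y_2\le4$, and so
\[
J=-E\int_0^3Y_2\,\phi(Y_3)dt\le0,\qquad\phi(x)=(1+x^2)^{(r-1)/2}-1 .
\]
The control $\psi\equiv\rho$ is feasible and gives $J=0$. Thus $J^*=0$, and
$(\mathbf C)$ holds with $M=0$.

Let $z$ be the largest integer multiple of $\pi$ not exceeding
$\ell^{-1/2}/4$. Put
\[
\psi_1^\theta=(z+\theta)\xi\one_{[2,3]},\qquad
\psi_2^\theta=\frac{\frac12-\bar\chi\sin^2\theta}{1-\bar\chi}(1-\chi),\qquad
\psi_3^\theta=-(z+\theta)\bar\chi .
\]
Then $Y_1=\psi_1^\theta$ and $Z_1(s,t)=(z+\theta)\chi(t)\one_{\{s\ge2\}}$.
Consequently
\[
Y_2=\psi_2^\theta+\chi\sin^2\theta,\qquad Y_3=(z+\theta)(\chi-\bar\chi),
\]
and $EY=\rho$. For large $n$ we have
$|\psi^\theta_1|,|\psi^\theta_3|\le\frac12$ and $0\le\psi^\theta_2\le\frac34$,
so the curve is feasible. The components of
$-\frac12\ell^{-1/2}\partial_\theta\psi^\theta$ lie in $[-\frac12,\frac12]$,
$[0,\sqrt\ell]$ and $[0,\sqrt\ell]$. Hence Lemma \ref{mv} applies with
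$\lambda=\frac12\ell^{-1/2}$.

On $\{\chi=0\}$ we have $\phi(Y_3)\le Y_3^2\le\ell$. On $\{\chi=1\}$ we have
$Y_2=\sin^2\theta$ and $\phi(Y_3)\asymp\ell^{(1-r)/2}$. By (\ref{pulse}),
\[
c\,\ell^{(3-r)/2}\sin^2\theta\le-J(\psi^\theta)\le C\ell^{(3-r)/2}\sin^2\theta+C\ell .
\]
So the whole curve is $\varepsilon_n$-optimal with
$\varepsilon_n=C\ell^{(3-r)/2}$. By Lemma \ref{mv}, one of its points has
defect at least $c\,\ell^{(2-r)/2}\ge c\varrho_r(\varepsilon_n)$.
\end{example}

The second example uses the double integral in (\ref{cost}).

\begin{example}\label{exB}
Let $r=1$ and $m=2$. Put $\mu(s)=EB_s^+=\sqrt{s/(2\pi)}$, and take
\[
\bar K=\R\times[0,\infty),\quad g(\zeta)=(0,\sin^2\zeta_1),\quad\rho=(0,\mu),\quad
l_2(\zeta)=\beta(\zeta_2)\cos\zeta_1-\tfrac12\beta(\zeta_2)^2 .
\]
The functions $g$ and $l_2$ are bounded together with all their derivatives.
\emph{The assumptions of Theorem \ref{near} hold. There are
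$\varepsilon_n\to0$ and $\varepsilon_n$-optimal controls, bounded in $L^2$,
with defect at least $c\varrho_1(\varepsilon_n)$.}

\textbf{(1) The optimal value.} Fix $s$, and let $e$ be any progressively
measurable process with values $\pm1$. Then $\int_0^\cdot e\,dB$ is an
$\mathbb F$-Brownian motion. Put $V=\int_0^se\,dB$ and $w_t=P(V>0|\F_t)$.
It\^o's formula gives
\begin{equation}\label{rep}
V^+=\mu(s)+\int_0^sew\,dB,\qquad V^-=\mu(s)-\int_0^se(1-w)dB .
\end{equation}
Also $Ew_t=\frac12$ and $E\int_0^sw^2dt=\frac s2-\mu(s)^2$. Hence
\[
j(s):=E\int_0^s\big(w-\tfrac12w^2\big)dt=\frac s4+\frac{\mu(s)^2}2 .
\]

Every admissible control has $Y_2\ge0$. Given one, choose $e$ with
$e_tZ_2(s,t)=|Z_2(s,t)|$. We have
\[
l_2(\zeta)\le|\beta(\zeta_2)|-\tfrac12\beta(\zeta_2)^2\le(1-w)|\zeta_2|+\tfrac12w^2 .
\]
By (\ref{rep}) and It\^o's isometry,
\[
E\int_0^sl_2(Z(s,t))dt\le E[(\mu(s)-V^-)Y_2(s)]+\frac s4-\frac{\mu(s)^2}2
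\le j(s)+\mu(s)\big(EY_2(s)-\mu(s)\big).
\]
The feasible control $\psi(s)=(0,B_s^+)$ has $Z(s,t)=(0,w_t)$ with $e\equiv1$,
and so attains $j(s)$. Therefore $J^*=\int_0^3j(s)ds$, and $(\mathbf C)$ holds
with $M=1$.

\textbf{(2) A feasible curve.} Let $\iota(s,t)=\iota_S(t)$ for $s\in A_S$, and
$\iota(s,t)=0$ for $s\notin[1,2)$. Put
\[
e(s,t)=1-2\iota(s,t)=\cos(\pi\iota(s,t)),\qquad V(s)=\int_0^se(s,t)dB_t .
\]
Let $U(s)=(V(s)^+\wedge1)/E[V(s)^+\wedge1]$ on $[1,2)$, and $U=0$ elsewhere.
Then $0\le U\le C(V^+\wedge1)$. Define
\[
\psi_1^\theta(s)=\pi\int_0^s\iota(s,t)dB_t+\theta\xi\one_{[2,3]}(s),\qquad
\psi_2^\theta=V^+-\bar\chi U\sin^2\theta .
\]
These controls are bounded in $L^2$, and $\psi_2^\theta\ge0$ for large $n$.
Since $Z_1(s,t)=\pi\iota(s,t)+\theta\chi(t)\one_{\{s\ge2\}}$, we get
\[
Y_2=V^++\Xi,\qquad\Xi=(\chi-\bar\chi U)\sin^2\theta .
\]
Here $E\Xi(s)=0$ and $E\Xi(s)^2\le C\ell$. In particular, the curve is
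feasible. The components of $-\frac12\ell^{-1/2}\partial_\theta\psi^\theta$ lie
in $[-\frac12,\frac12]$ and $[0,C\sqrt\ell]$. Hence Lemma \ref{mv} applies with
$\lambda=\frac12\ell^{-1/2}$.

\textbf{(3) The loss.} For $s\notin[1,2)$ we have $Y_2(s)=B_s^+$ and
$|1-\cos Z_1(s,t)|\le\chi(t)$. Thus $E\int_0^sl_2\,dt=j(s)+O(\ell)$ for these
$s$.

For $s\in[1,2)$, expand $l_2$ in $\zeta_2$ around the point $(\pi\iota,ew)$.
There its value is $w-\frac12w^2$ and its $\zeta_2$-derivative is $e(1-w)$. By
(\ref{rep}), It\^o's isometry and $V^-U=0$,
\[
\begin{aligned}
E\int_0^sl_2\,dt&=j(s)+E[(\mu(s)-V(s)^-)\Xi(s)]+O(E\Xi(s)^2)\\
&=j(s)-\sin^2\theta\,E[V(s)^-\chi(s)]+O(\ell).
\end{aligned}
\]
On $\{s\in A_\nu\}$, the definition of $\nu$ gives $V(s)=-\Sigma+B_s-B_1$,
where $\Sigma=\sum_j|B_{j/n}-B_{(j-1)/n}|$. So $|V(s)^--\Sigma|\le|B_s-B_1|$
there. We have $E\Sigma=\sqrt{2n/\pi}$ and
$E\int_{A_\nu}|B_s-B_1|ds\le\ell$. Together with (\ref{pulse}), this gives
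\[
J^*-J(\psi^\theta)=c_*\sqrt{2n/\pi}\,\ell\sin^2\theta+O(\ell).
\]
So the whole curve is $\varepsilon_n$-optimal with
$\varepsilon_n=C\ell\sqrt n$. By Lemma \ref{mv}, one of its points has defect
at least $c\sqrt{n\ell}\ge c\varrho_1(\varepsilon_n)$.
\end{example}

\begin{remark}
By Theorem \ref{lower}, the logarithm in $\omega_1$ is needed even for compact
control sets. Example \ref{exB} uses a half-plane, and we do not know whether
the logarithm in $\varrho_1$ is needed when $K$ and $\bar K$ are compact.
\end{remark}

\end{document}
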